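\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}

\title{Individually Fair $k$-Clustering with a Guaranteed Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In individually fair $k$-clustering with outliers, we open $k$ centers and discard $m$ points so that every remaining point $v$ has a center within its fair radius $r(v)$. Maity, Das and Dasgupta stated cost ratios of $24$ for $k$-median and $12$ for $k$-means, with the radii stretched by $16$ and with no bound on the number of discarded points.

We give two polynomial-time algorithms that open at most $k$ centers. The first discards at most $m$ points, stretches the radii by $9+\varepsilon$, and has ratios $6.78$ and $47.17$. The second discards at most $(1+\varepsilon)m$ points, stretches the radii by $9$, and has ratios $2+\varepsilon$ for $k$-median, $5+\varepsilon$ for $k$-means and $11/3+\varepsilon$ for Euclidean $k$-means. Both allow arbitrary radii.
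\end{abstract}

\section{Introduction}

A clustering of small total cost can still leave some people far from every center. Individual fairness, introduced by Jung, Kannan and Lutz \cite{JKL}, prevents this by asking for a center among the $n/k$ nearest neighbours of each point. On noisy data the requirement should apply only to the inliers. The number of discarded points then becomes part of the guarantee, since discarding enough points makes both fairness and low cost trivial.

Clustering with outliers goes back to Charikar et al.\ \cite{CKMN}. Without fairness, Krishnaswamy, Li and Sandeep \cite{KLS} obtained ratios $7.081+\varepsilon$ for $k$-median and $53.002+\varepsilon$ for $k$-means. These were lowered to $6.994+\varepsilon$ \cite{GMZ} and $9+\varepsilon$ \cite{Jiang}. With fairness but no outliers, constant factors for cost and radius appear in \cite{MV,NC,VY}; the last of these has stretch $3$ and $k$-median ratio $7.081+\varepsilon$. Fairness and outliers without a cost objective were studied in \cite{Han}. For arbitrary radii, that problem admits stretch $9$ \cite{BCCN}, later improved to $1+3\sqrt3$ \cite{CS}.

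The closest work is that of Maity, Das and Dasgupta \cite{MDD}, who combined cost, fairness and outliers. Their algorithm discards every point whose outlier variable in a linear program (LP) is positive, and they leave open the problem of bounding the number of such points. Their later local search \cite{MDD2} has a constant cost ratio and a bound on the number of discarded points. We know of no earlier polynomial-time algorithm with constant cost and radius factors that uses $k$ centers and at most $m$, or even $(1+\varepsilon)m$, outliers.

Our contributions, summarized in Table~\ref{tab}, are the following.
\begin{enumerate}
\item We give a deterministic constant-factor approximation that meets both budgets exactly (Theorem~\ref{thm:exact}).
\item With $(1+\varepsilon)m$ outliers, we improve both cost ratios and the stretch of \cite[Theorem 1 and Section 5.1]{MDD} simultaneously (Theorem~\ref{thm:ratio}).
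\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{@{}l@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{}}
\toprule
 & outliers & stretch & $k$-median & $k$-means\\
\midrule
\cite{MDD}, as stated & no bound & $16$ & $24$ & $12$\\
Theorem~\ref{thm:exact} & $m$ & $9+\varepsilon$ & $6.78$ & $47.17$\\
Theorem~\ref{thm:ratio} & $(1+\varepsilon)m$ & $9$ & $2+\varepsilon$ & $5+\varepsilon$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Guarantees with $k$ centers. Our $k$-means ratios are for the sum of squares. The ratio $12$ uses a factor $4$ from \cite{NC} that refers to the square root of this sum. On that scale, $47.17$ becomes $6.87$.}
\end{table}

Theorem~\ref{thm:exact} adapts the sparsification and iterative rounding of \cite{KLS}, whose sparsification descends from \cite{LS}. We make both respect individual radii, and we charge the first hop of a connection at its true length. Theorem~\ref{thm:ratio} starts from the random opening process of Byrka et al.\ \cite{BGH} for ordinary $k$-clustering. The nearest-unit rule, the cost potential and inequality \eqref{eq:key} are theirs. So are the ideas of favouring steps that close much mass and of splitting very large steps. We add three ingredients:
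\begin{itemize}
\item an update rule under which the outlier variables have no drift;
\item a sampling step that limits the influence of any one center on the cost and on the outlier count;
\item a potential that keeps the center count strictly below $k+1$, so that no open center ever has to be closed.
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:lp} gives the linear programs and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:proofs} states and proves the guarantees, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a set of $n$ points with a metric $d$, and let $k\ge1$ and $0\le m<n$. We write $d_{vj}=d(v,j)$, $B(v,t)=\{j\in X:d_{vj}\le t\}$, $y(F)=\sum_{j\in F}y_j$ and $(t)_+=\max\{t,0\}$. The exponent is $p=1$ for $k$-median and $p=2$ for $k$-means.

\begin{definition}[Fair radius]
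Each $v\in X$ has a given radius $r(v)\ge0$. In \cite{JKL,MDD} it is the distance from $v$ to its $\lceil n/k\rceil$-th nearest neighbour. We allow any values.
\end{definition}

\begin{definition}[Fair clustering with outliers]
A solution consists of centers $S\subseteq X$ with $|S|\le k$ and outliers $Z\subseteq X$. Its cost is $\sum_{v\notin Z}d(v,S)^p$. It is \emph{$\alpha$-fair} if $d(v,S)\le\alpha r(v)$ for all $v\notin Z$.
\end{definition}

Centers can be removed from $Z$ at no cost, so we need not require $S\cap Z=\emptyset$. We assume that a $1$-fair solution with at most $m$ outliers exists. Fix a cheapest one, with centers $S^*$, inliers $I$ and cost $\OPT$. Let $o(v)$ be a center of $S^*$ nearest to $v$, and let $d^*_v=d(v,S^*)$. The \emph{optimal clusters} are the sets $\{v\in I:o(v)=j\}$.

If $\OPT=0$, opening the $k$ most populated locations is optimal. Otherwise, for a small constant $\eta\le1/21$, we guess $U\in[\OPT,(1+\eta)\OPT]$ from polynomially many values. To \emph{guess} means to try every possibility and keep the cheapest output that meets the claimed bounds on centers, outliers and fairness. For the randomized algorithm we count arithmetic operations, draws of exponential random variables and calls to an LP solver.

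\section{LP Formulation}\label{sec:lp}

Given open centers $S$ and working radii $R_v$, we use the following variables:
\begin{itemize}
\item $y_j$ is the additional fractional opening at $j$;
\item $x_{vj}$ is the part of $v$ assigned to this opening;
\item $\sigma_v$ is the part of $v$ served by $S$;
\item $z_v$ is the part of $v$ that is discarded.
\end{itemize}
We call $(S,y,x,\sigma,z)$ a \emph{state} if, for all $v$ and $j$,
\begin{align}
&\textstyle\sum_j x_{vj}+\sigma_v+z_v=1,\qquad 0\le x_{vj}\le y_j\le1,\qquad \sigma_v,z_v\ge0,\tag{LP1}\\
&x_{vj}=0\ \text{ if } d_{vj}>R_v,\qquad \sigma_v=0\ \text{ if } d(v,S)>3R_v.\tag{LP2}
\end{align}
For a state we write
\[
a_{vj}=x_{vj}/y_j,\quad x_v=\sum_jx_{vj},\quad C_v=\sum_jx_{vj}d_{vj}^p,\quad G_v=\sigma_v\,d(v,S)^p,
\]
with $0/0=0\cdot\infty=0$. Put $C=\sum_vC_v$ and $G=\sum_vG_v$.

Both of our programs ask for a state whose open set is a guessed set $S_0$ of $O(1/\delta)$ centers. Here $\delta>0$ is a constant depending on $\eta$.

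\subsection{The Program for Exactly $m$ Outliers}

Let $\delta=\eta^{p+1}$. Guess $S_0$ and a union $X_0$ of at most $2/\delta$ balls.

Scan the pairs $(v,t)$ with $v\notin X_0$, $t\in\{d_{vj}:j\in X\}$ and $t\le r(v)$, in order of nonincreasing $t$. At the pair $(v,t)$, let $N$ be the number of points of $B(v,\eta t)$ that already have a label. If $v$ has no label and $(N+1)t^p\le\delta U$, give it the label $t_v=t$. Every $v\notin X_0$ is labelled, at the latest when $t=0$.

Set $R_v=(1+\eta)t_v$ for $v\notin X_0$ and $R_v=r(v)$ for $v\in X_0$. The program is
\begin{equation}\label{lpa}\tag{LP-A}
\begin{gathered}
|S_0|+y(X)\le k,\qquad \textstyle\sum_vz_v\le m,\qquad C+G\le(1+7\eta)^pU,\\
\textstyle\sum_vx_{vj}d_{vj}^p\le2\delta U\,y_j\ \ \forall j,\qquad x_v=0\ \ \forall v\in X_0.
\end{gathered}
\end{equation}

\subsection{The Program for $(1+\varepsilon)m$ Outliers}

Here $\delta$ is fixed in Section~\ref{sec:open}. Guess $S_0$, and let
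\[
\bar m=\max\{m,1\},\qquad \mu=U/\bar m,\qquad \Lambda=4\cdot9^p\,\delta U/\eta.
\]
Each $u\in X$ independently draws an exponential variable $\xi_u$ of rate $\lambda=\ln(2n)/(\delta U)$. If $\xi_u\le\mu$, then $u$ is an \emph{anchor} with radius $\ell_u=\min\{\xi_u^{1/p},r(u)\}$.

Let $h_v$ be the minimum of $d_{vu}+7\ell_u$ over all anchors $u$. Put $h_v=\infty$ if there is no anchor or if this minimum exceeds $9r(v)$. The algorithm will place a center within $h_v$ of every $v$. Define
\[
w_v=\min\{\mu,\ h_v^p/\eta\},\qquad R_v=\min\{r(v),\ (w_v/\eta)^{1/p}\}.
\]
The program is
\begin{equation}\label{lpb}\tag{LP-B}
\begin{gathered}
|S_0|+y(X)\le k,\qquad \textstyle\sum_vz_v\le m+\eta\bar m,\qquad C+G\le U,\\
\textstyle\sum_vw_vx_{vj}\le\Lambda y_j\ \ \forall j,\\
y(B(u,\ell_u))\ge1\ \text{ for every anchor $u$ with } d(u,S_0)>\ell_u.
\end{gathered}
\end{equation}
We call the second line the \emph{load constraints}.

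\section{Proposed Algorithms}\label{sec:alg}

\subsection{Deterministic Rounding}

Fix $t_0>0$. The \emph{levels} are $0$ and the numbers $2^it_0$ for $i\in\mathbb Z$. Let $\hat t$ be the smallest level that is at least $t$, and let $c(t)=t+4\hat t$. Then $c(t)\le9t$.

The procedure \emph{BundleRound} receives a state with $|S|+y(X)\le k$, weights $w_v\ge0$, and a family $\mathcal F$ of disjoint balls $B(u,\ell_u)$, each of $y$-mass at least $1$. The ratios $a_{vj}$ and the number $W=\sum_vw_vz_v$ are computed from the input and stay fixed.

The procedure maintains disjoint sets called \emph{bundles}, each with a level. Initially these are the balls of $\mathcal F$, with levels $\hat\ell_u$. Each point $v$ has a set $F_v$, initially $\{j:x_{vj}>0\}$, and two numbers $\zeta_v,g_v$. If $\sigma_v>0$, they start as $\zeta_v=z_v/(\sigma_v+z_v)$ and $g_v=d(v,S)$. Otherwise they start as $\zeta_v=1$ and $g_v=0$. Define the affine functions
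\begin{gather*}
x_v(y)=\sum_{j\in F_v}a_{vj}y_j,\qquad z_v(y)=\zeta_v(1-x_v(y)),\\
Q(y)=\sum_v\Big[\sum_{j\in F_v}a_{vj}y_j\,c(d_{vj})^p+(1-\zeta_v)(1-x_v(y))\,g_v^p\Big].
\end{gather*}

\paragraph{Procedure BundleRound.}
\begin{enumerate}
\item Find a vertex $y$ minimizing $Q$ subject to $y\in[0,1]^X$, $y(X)\le k-|S|$, $y(F)\ge1$ for all bundles $F$, $x_v(y)\le1$ for all $v$, and $\sum_vw_vz_v(y)\le W$.
\item If some $v$ has $x_v(y)=1$, let $j$ be a point of $F_v$ farthest from $v$, let $L=\hat d_{vj}$, and do the following.
\begin{enumerate}
\item If $F_v$ meets no bundle of level at most $L$, delete the bundles it meets and make a copy of $F_v$ a bundle of level $L$.
\item Remove $j$ from $F_v$, set $\zeta_v=0$ and $g_v=c(d_{vj})$, and return to Step 1.
\end{enumerate}
\item Call $v$ \emph{settled} if $\zeta_v<1$ or $F_v$ contains some $j$ with $y_j=1$. Let $S'=S\cup\{j:y_j=1\}$. If $y$ has fractional coordinates, choose among them a $j^*$ maximizing $\sum_{v\text{ unsettled}}w_va_{vj^*}$, and add it to $S'$.
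\item Set $\sigma'_v=1-z_v(y)$ for settled $v$. For the other points set $\sigma'_v=a_{vj^*}$, or $\sigma'_v=0$ if $y$ is integral. Return $(S',\sigma')$.
\end{enumerate}

\subsection{Random Opening}\label{sec:open}

Let $\gamma=(3^p+1)/2$. If $p=2$ and the metric is Euclidean, let $\gamma=11/3$ instead. Choose a constant $\tau\ge1$ so large that
\[
\theta=\frac{\eta}{24\tau},\qquad M=\frac4\theta,\qquad \beta=\frac{\theta^2}{32}\qquad\text{satisfy}\qquad \frac{e^{-\tau}}{\eta}\le\frac\beta8.
\]
Put $J=3^p(1+M)\Lambda/\eta$. Choose $\delta$ so small that
\begin{equation}\label{eq:delta}
\Lambda\le\eta^2U\qquad\text{and}\qquad \frac{192\,J\tau}{\eta^2U}\le\frac{\beta}{16}.
\end{equation}

Consider a state with $y(X)\ge1$, and let $i,i',j$ range over the support of $y$. Let $\rho_j$ be the least radius with $y(B(j,\rho_j))\ge1$. Describe the unit of mass nearest to $j$ by numbers $q_{ij}\in[0,1]$ such that
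\[
\sum_iy_iq_{ij}=1,\qquad q_{ij}=1\text{ if }d_{ij}<\rho_j,\qquad q_{ij}=0\text{ if }d_{ij}>\rho_j.
\]
Put $b_{vj}=\sum_{i'}x_{vi'}(1-q_{i'j})$ and
\begin{equation}\label{eq:D}
D_{vj}=\sum_iy_i(1-a_{vi})q_{ij}=1-\sum_ix_{vi}q_{ij}=z_v+\sigma_v+b_{vj}.
\end{equation}

The \emph{full move} at $i$ adds $i$ to $S$ and performs the following simultaneous updates:
\begin{align*}
y_j&\gets(1-q_{ij})y_j,\\
x_{vj}&\gets(1-a_{vi})(1-q_{ij})x_{vj},\\
z_v&\gets(1-a_{vi})\Big(z_v+\sum_jq_{ij}x_{vj}\frac{z_v}{D_{vj}}\Big),\\
\sigma_v&\gets a_{vi}+(1-a_{vi})\Big(\sigma_v+\sum_jq_{ij}x_{vj}\frac{\sigma_v+b_{vj}}{D_{vj}}\Big).
\end{align*}
If $D_{vj}=0$, then $(1-a_{vi})q_{ij}=0$ and the term is omitted. In words, an $a_{vi}$ fraction of $v$ is served by $i$. In the rest of $v$, assignments that lose their center are split between $z_v$ and $\sigma_v$ in the proportions given by \eqref{eq:D}.

The full move closes mass $M_i=\sum_jq_{ij}y_j$. Let $\phi_i=M/\max\{M,M_i\}$. The \emph{move} at $i$ adds $i$ to $S$ and changes $(y,x,\sigma,z)$ by $\phi_i$ times the change of the full move. Let $\omega_i=1+\theta$ if $M_i>1$, and $\omega_i=1$ otherwise. We track
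\[
K=|S_0|+(\text{number of moves made})+y(X),\quad \Phi=\gamma C+G,\quad \Psi=\sum_vw_vz_v,
\]
and write $\Psi_0$ for the initial value of $\Psi$.

\paragraph{Procedure RandomOpen.}
\begin{enumerate}
\item Start from a solution of \eqref{lpb}. In continuous time, make the move at $i$ at rate $\omega_iy_i/\phi_i$. Recompute all quantities after each move.
\item \emph{Abort} as soon as $K\ge k+1$, or $\Phi>(\gamma+\eta)U$, or $\Psi>\Psi_0+\eta U$.
\item Otherwise, stop at time $\tau$ or as soon as $y(X)<1$.
\end{enumerate}
Because of Step 2, at most $k+1$ moves are made.

\subsection{The Two Algorithms}

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Solve \eqref{lpa}.
\item Among the positive distances, choose the $t_0$ that minimizes $\sum_{v,j}x_{vj}c(d_{vj})^p$.
\item Run BundleRound with unit weights and $\mathcal F=\emptyset$.
\item Keep the $n-m$ points of the support of $\sigma'$ that are closest to $S'$.
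\end{enumerate}

\paragraph{Algorithm 2.}
\begin{enumerate}
\item Sample the anchors, solve \eqref{lpb}, and run RandomOpen.
\item Scan the anchors with $d(u,S)>3\ell_u$ in order of nondecreasing $\ell_u$. Add $B(u,\ell_u)$ to $\mathcal F$ if it is disjoint from the balls already there.
\item If $y(X)>k-|S|$, lower $y$ to total mass $k-|S|$, keeping mass at least $1$ in each ball of $\mathcal F$. Scale each $x_{vj}$ in proportion to $y_j$ and add the decrease to $z_v$.
\item Run BundleRound with $w$, $\mathcal F$ and $t_0=1$. Then raise $\sigma'_v$ to $1$ whenever $w_v<\mu$.
\item With $m'=\min\{n,\lfloor(1+\varepsilon)m\rfloor\}$, keep the $n-m'$ points of the support of $\sigma'$ that are closest to $S'$.
\end{enumerate}

\section{Approximation Guarantees}\label{sec:proofs}

Fix $\varepsilon\in(0,1]$. Let $\Gamma_1=1+4/\ln2<6.78$ and $\Gamma_2=1+32/\ln2<47.17$.

\begin{theorem}\label{thm:exact}
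A deterministic polynomial-time algorithm finds a $(9+\varepsilon)$-fair solution with at most $k$ centers, at most $m$ outliers, and cost at most $(\Gamma_p+\varepsilon)\OPT$.
\end{theorem}

\begin{theorem}\label{thm:ratio}
A randomized polynomial-time algorithm finds, with probability at least $1-2^{-n}$, a $9$-fair solution with at most $k$ centers, at most $(1+\varepsilon)m$ outliers, and cost at most $(\gamma+\varepsilon)\OPT$. Here $\gamma=2$ for $k$-median, $\gamma=5$ for $k$-means, and $\gamma=11/3$ for $k$-means in a Euclidean metric.
\end{theorem}

Both proofs use the next two lemmas.

\begin{lemma}\label{lem:select}
Let $\sigma'\in[0,1]^X$ satisfy $\sum_v\sigma'_v\ge N-\kappa$, where $N\ge0$ is an integer and $0\le\kappa<1$. Then the support of $\sigma'$ has at least $N$ points, and the $N$ of them closest to $S'$ cost at most $(1-\kappa)^{-1}\sum_v\sigma'_vd(v,S')^p$.
\end{lemma}

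\begin{proof}
The support has more than $N-1$ points. Let $A$ be the total cost of the chosen points and $t\le A$ the largest cost among them, with $t=0$ if $N=0$. Chosen points cost at most $t$ and the other points of the support cost at least $t$. Hence
\[
\sum_v\sigma'_vd(v,S')^p-A\ \ge\ t\Big(\sum_v\sigma'_v-N\Big)\ \ge\ -\kappa A.
\]
\qed
\end{proof}

\begin{lemma}\label{lem:round}
BundleRound solves at most $n^2+1$ linear programs. Its output has $|S'|\le k$ and satisfies the following, where $x$, $z$ and $G$ refer to the input.
\begin{enumerate}
\item[(i)] If $\sigma'_v>0$, then $d(v,S')\le9R_v$.
\item[(ii)] $\sum_vw_v(1-\sigma'_v)\le\sum_vw_vz_v$.
\item[(iii)] Every point of a ball $B(u,\ell_u)\in\mathcal F$ is within $6\ell_u$ of $S'$.
\item[(iv)] $\sum_v\sigma'_vd(v,S')^p\le\sum_{v,j}x_{vj}c(d_{vj})^p+G+2E$, where
\[
E=\max_j\sum_{v:\,d(v,S')\le9R_v}a_{vj}\,d(v,S')^p.
\]
\end{enumerate}
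\end{lemma}

\begin{proof}
The input $y$ is feasible in Step 1, with $Q=\sum_{v,j}x_{vj}c(d_{vj})^p+G$. Consider Step 2. A new bundle has mass $y(F_v)\ge x_v(y)=1$. The value $z_v(y)$ is zero before and after the step. The term $a_{vj}y_jc(d_{vj})^p$ moves from the first part of $Q$ to the second. So $y$ stays feasible and $Q$ never increases. Each pass shrinks some $F_v$, which bounds the number of programs.

\emph{The final vertex.} At the end, no constraint $x_v(y)\le1$ is tight. Suppose that $y$ has $f$ fractional coordinates. Form one group from the fractional coordinates of each tight bundle that has any. If $y(X)=k-|S|$, the remaining fractional coordinates, if any, form one more group. Let $g$ be the number of groups.

Each group has an integer sum, so $f\ge2g$. A direction on the fractional coordinates that preserves the group sums and $\sum_vw_vz_v(y)$ preserves every tight constraint. Since $y$ is a vertex, $f\le g+1$. Thus either $f\le1$, or $f=2$ and the two coordinates sum to $1$. It follows that $|S'|\le k$. Every final bundle contains a coordinate equal to $1$ or two fractional coordinates, so it meets $S'$.

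\emph{Distances.} A bundle of level $L$ has diameter at most $2L$. We claim that all its points are within $4L$ of $S'$, even if it is later deleted. This is clear for final bundles. A deleted bundle meets a newer one of level at most $L/2$, so backward induction gives the bound $2L+4(L/2)$.

A ball of $\mathcal F$ has diameter at most $2\ell_u$. It can only be deleted by a bundle of level at most $\hat\ell_u/2\le\ell_u$. This gives (iii).

After Step 2(a), $F_v$ meets a bundle of level at most $\hat d_{vj}$, so $d(v,S')\le c(d_{vj})$. Hence $\zeta_v<1$ always implies $d(v,S')\le g_v\le9R_v$. Every other $v$ with $\sigma'_v>0$ has a center of $S'$ in $F_v$. This gives (i).

\emph{Weight and cost.} An unsettled $v$ was never processed in Step 2, and $1-z_v(y)$ is the sum of $a_{vj}y_j$ over the fractional $j$. These $y_j$ sum to at most $1$. The choice of $j^*$ therefore gives $\sum_vw_v\sigma'_v\ge\sum_vw_v(1-z_v(y))$, and (ii) follows. Finally, every $v$ satisfies
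\[
\sigma'_v\le\sum_{j\in F_v:\,y_j=1}a_{vj}+(1-\zeta_v)(1-x_v(y))+\sum_{j\text{ fractional}}a_{vj}.
\]
Multiply by $d(v,S')^p$ and sum over the support of $\sigma'$. The first two terms contribute at most $Q(y)$. By (i), the last contributes at most $2E$.\qed
\end{proof}

\subsection{Exactly $m$ Outliers}

\begin{lemma}\label{lem:feasible}
For some guess of $S_0$ and $X_0$, the program \eqref{lpa} is feasible.
\end{lemma}

\begin{proof}
Start with $X_0=\emptyset$. Let $S_0$ contain the at most $1/\delta$ optimal centers whose clusters cost more than $\delta U$. For $v\in I\setminus X_0$ let
\[
n_v=|B(v,3\eta d^*_v)\cap(I\setminus X_0)|.
\]
While some such $v$ has $n_v(d^*_v)^p>\delta U$, add $B(v,3\eta d^*_v)$ to $X_0$ and $o(v)$ to $S_0$.

Every $u$ in this ball has $d^*_u\ge(1-3\eta)d^*_v$ and $d(u,o(v))\le(1+3\eta)d^*_v$. So each round moves inliers of total cost at least $\delta U/2$ into $X_0$, and there are at most $2/\delta$ rounds. Also $d(u,S_0)\le(1+7\eta)d^*_u$ for all $u\in X_0$.

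Next we build an injection $\pi:I\setminus X_0\to X\setminus X_0$ with
\[
d(v,\pi(v))\le\eta d^*_v\qquad\text{and}\qquad t_{\pi(v)}\ge d^*_v.
\]
Put $\pi(v)=v$ whenever $t_v\ge d^*_v$, and treat the other points one at a time. For such a $v$, the pair $(v,d^*_v)$ was rejected in the scan. Thus $B(v,\eta d^*_v)$ contains $N$ points with labels at least $d^*_v$, where $N+1>\delta U/(d^*_v)^p\ge n_v$.

If one of these points is already $\pi(v')$, then $d_{vv'}\le\eta d^*_v+\eta(d^*_v+d_{vv'})$, so $d_{vv'}\le3\eta d^*_v$. There are at most $n_v-1<N$ such points $v'\ne v$. Hence one of the $N$ points is free, and we take it as $\pi(v)$.

Open $S^*$, serve $I\cap X_0$ from $S_0$, and assign each $\pi(v)$ to $o(v)$. The last distance is at most $(1+\eta)d^*_v\le R_{\pi(v)}$. Record service from $S_0$ in $\sigma$ and all other service in $x$. This serves $|I|$ points at cost at most $(1+7\eta)^pU$. Each center outside $S_0$ carries cost at most $(1+\eta)^p\delta U\le2\delta U$.\qed
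\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Run Algorithm 1 with the guess of Lemma~\ref{lem:feasible}. By Lemma~\ref{lem:round}(i),(ii) and Lemma~\ref{lem:select} with $\kappa=0$, it keeps $n-m$ points. Each of them is within $9R_v\le9(1+\eta)r(v)$ of $S'$. It remains to bound the terms in Lemma~\ref{lem:round}(iv).

If $\log_2t_0$ were uniform in $[0,1)$, then so would be $\log_2(\hat t/t)$, for every $t>0$. The mean of $c(t)^p/t^p$ would be $\int_0^1(1+4\cdot2^s)^p\,ds=\Gamma_p$. Decreasing $t_0$ until some positive distance is a level only decreases the values $c(d_{vj})$. So the chosen $t_0$ gives $\sum_{v,j}x_{vj}c(d_{vj})^p\le\Gamma_pC$.

To bound $E$, we first note that for every $j$ and $t>0$,
\begin{equation}\label{eq:sparse}
|\{v\notin X_0:\ d_{vj}\le\eta t/2,\ t_v\ge t\}|\le\delta U/t^p.
\end{equation}
Indeed, when the last point $v$ of this set was labelled, all the others were labelled points of $B(v,\eta t_v)$.

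Fix $j$ and let $\Delta=d(j,S')$. Consider the points with $a_{vj}>0$ and $d(v,S')\le9R_v$. None of them lies in $X_0$.
\begin{itemize}
\item Those with $d_{vj}\ge\eta\Delta/40$ have $d(v,S')\le(41/\eta)d_{vj}$. By \eqref{lpa}, they contribute at most $2(41/\eta)^p\delta U$.
\item The others have $\Delta/2\le d(v,S')\le2\Delta$, and hence $t_v\ge\Delta/20$. By \eqref{eq:sparse} with $t=\Delta/20$, they contribute at most $40^p\delta U$.
\end{itemize}
Since $\delta=\eta^{p+1}$, we get $E=O(\eta)U$. The cost is at most $\Gamma_p(C+G)+2E\le(\Gamma_p+O(\eta))\OPT$. Take $\eta$ to be a small multiple of $\varepsilon$.\qed

\subsection{Better Ratios with $(1+\varepsilon)m$ Outliers}

The anchors impose constraints that the optimum may violate. The next lemma shows that, with inverse polynomial probability, it violates none of them and the anchors are still dense enough to make all loads small.

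\begin{lemma}\label{lem:anchors}
With probability at least $\frac12(2n)^{-2/\delta}$, the program \eqref{lpb} is feasible for some guess of $S_0$.
\end{lemma}

\begin{proof}
Let $s_u=\min\{\mu,(d^*_u)^p\}$ for $u\in I$, and $s_u=\mu$ otherwise. Then $\sum_us_u\le2U$. So the event that $\xi_u>s_u$ for all $u$ has probability at least $e^{-2\lambda U}=(2n)^{-2/\delta}$. Condition on it.

Every anchor $u$ is now an inlier with $d^*_u\le\ell_u$. Consequently $d^*_v\le h_v$ for all $v$. The variables $\xi_u-s_u$ are again independent exponentials of rate $\lambda$.

Call an optimal cluster \emph{cheap} if it costs at most $\delta U$. Sort each cheap cluster by nondecreasing $r(v)$. For a nonempty prefix $T$ of such a cluster,
\[
\Pr\Big[\min_{u\in T}\xi_u>\frac{2\delta U}{|T|}\Big]\le\exp\Big(-\lambda\Big(2\delta U-\sum_{u\in T}s_u\Big)\Big)\le\frac1{2n}.
\]
There are at most $n$ prefixes in all. With probability at least $1/2$, each of them has $\min_T\xi_u\le2\delta U/|T|$. Assume this. A prefix without an anchor then has total weight at most $|T|\mu\le2\delta U$.

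We claim that every cheap cluster $A$ has $\sum_{v\in A}w_v\le\Lambda$. This is immediate if $A$ has no anchor. Otherwise let $u$ be its anchor of smallest radius, so that $\ell_u^p\le2\delta U/|A|$. The points of $A$ with $r(v)<\ell_u$ form a prefix without an anchor. Every other $v\in A$ satisfies
\[
d_{vu}+7\ell_u\le d^*_v+8\ell_u\le9r(v),
\]
and therefore $w_v\le9^p((d^*_v)^p+\ell_u^p)/\eta$. The total weight is at most $2\delta U+3\cdot9^p\delta U/\eta\le\Lambda$, as claimed.

Let $S_0$ consist of the at most $1/\delta$ centers whose clusters are not cheap. From the optimum, additionally discard the inliers with $(d^*_v)^p>\mu/\eta$. There are at most $\eta\bar m$ of them. All remaining inliers have $d^*_v\le R_v$, so the resulting integral solution satisfies \eqref{lpb}.\qed
\end{proof}

\begin{lemma}\label{lem:move}
A move takes a state satisfying the load constraints to another such state. Moreover, there are $P_i,N_i\ge0$ such that the move at $i$ increases $\Phi$ by at most $\phi_i(P_i-N_i)$, and
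\[
\sum_iy_iP_i\le\sum_iy_iN_i\le2\Phi,\qquad \phi_iP_i\le J,\qquad\phi_iN_i\le J.
\]
The same statement holds with $\Psi$ in place of $\Phi$.
\end{lemma}

\begin{proof}
A move is a convex combination of the old state, with $i$ opened, and the full move. Opening $i$ does not increase $G$. So it suffices to analyse the full move.

By \eqref{eq:D}, the parts of each point still sum to $1$. No ratio $a_{vj}$ increases, so $x_{vj}\le y_j$ and the load constraints are preserved. If $q_{ij}>0$ and $q_{i'j}<1$, then $d_{ij}\le\rho_j\le d_{i'j}$. When also $x_{vj},x_{vi'}>0$, this gives
\begin{equation}\label{eq:hop}
d_{vi}\le d_{vj}+d_{ji'}\le3R_v.
\end{equation}
Now $\sigma_v$ can become positive only if $a_{vi}>0$ or some $q_{ij}x_{vj}b_{vj}>0$. In both cases $d_{vi}\le3R_v$. So the result is a state.

\emph{The potential $\Psi$.} Its change is exactly $P_i-N_i$, where
\[
P_i=\sum_vw_v(1-a_{vi})\sum_jq_{ij}x_{vj}\frac{z_v}{D_{vj}},\qquad N_i=\sum_vw_va_{vi}z_v.
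\]
By \eqref{eq:D}, both $\sum_iy_iP_i$ and $\sum_iy_iN_i$ are equal to $\sum_vw_vx_vz_v\le\Psi$. The load constraints give $P_i\le\Lambda M_i$ and $N_i\le\Lambda$. Since $\phi_i(1+M_i)\le1+M$, the bounds by $J$ follow.

\emph{The potential $\Phi$.} Let $H_{vj}=\sum_{i'}x_{vi'}(1-q_{i'j})(d_{vj}+d_{ji'})^p$. In the new $\sigma_v$, serve the terms proportional to the old $\sigma_v$ from the old set $S$, and serve the rest from $i$. By \eqref{eq:hop}, $\Phi$ increases by at most $P_i-N_i$, where now
\begin{align*}
P_i&=\sum_v\Big[a_{vi}d_{vi}^p+(1-a_{vi})\sum_jq_{ij}x_{vj}\frac{G_v+H_{vj}}{D_{vj}}\Big],\\
N_i&=\sum_v\Big[a_{vi}(\gamma C_v+G_v)+(1-a_{vi})\sum_jq_{ij}x_{vj}\,\gamma d_{vj}^p\Big].
\end{align*}
In every nonzero term, the factors $d_{vi}^p$, $(G_v+H_{vj})/D_{vj}$, $\gamma C_v+G_v$ and $\gamma d_{vj}^p$ are at most $3^pR_v^p\le3^pw_v/\eta$. The load constraints thus give $P_i,N_i\le3^p(1+M_i)\Lambda/\eta$, and the bounds by $J$ follow.

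Using \eqref{eq:D} and $D_{vj}=1-x_v+b_{vj}$, we obtain
\begin{align*}
\sum_iy_iP_i&=\sum_v\Big[C_v+x_vG_v+\sum_jx_{vj}H_{vj}\Big],\\
\sum_iy_iN_i&=\sum_v\Big[\gamma C_v+x_vG_v+\gamma\sum_jx_{vj}b_{vj}d_{vj}^p\Big]\le2\Phi.
\end{align*}
Since $x_v\le1$, the first sum is at most the second provided that, for every $v$,
\begin{equation}\label{eq:key}
\sum_{j,i'}x_{vj}x_{vi'}\big((d_{vj}+d_{ji'})^p-\gamma d_{vj}^p\big)_+\le(\gamma-1)x_vC_v.
\end{equation}

We include a proof of this inequality from \cite{BGH}. Write $s=d_{vj}$, $s'=d_{vi'}$ and $t=d_{ji'}\le s+s'$. For $\gamma=(3^p+1)/2$, convexity and $2\cdot3^{p-1}\ge\gamma$ give
\[
\big((s+t)^p-\gamma s^p\big)_+\le(2\cdot3^{p-1}-\gamma)s^p+3^{p-1}s'^p.
\]
Summing gives the bound $(3^p-\gamma)x_vC_v=(\gamma-1)x_vC_v$.

In the Euclidean case we claim that
\[
\big((s+t)^2-\tfrac{11}3s^2\big)_++\big((s'+t)^2-\tfrac{11}3s'^2\big)_+\le\tfrac83t^2.
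\]
Each term alone is at most $\frac{11}8t^2$, by maximizing over $s$ or $s'$. If both are positive, their sum is at most $2t^2+2t(s+s')-\frac43(s+s')^2$. This is at most $\frac83t^2$ because $s+s'\ge t$. By symmetry, the left side of \eqref{eq:key} is therefore at most
\[
\tfrac43\sum_{j,i'}x_{vj}x_{vi'}\|j-i'\|^2=\tfrac83\Big(x_vC_v-\Big\|\sum_jx_{vj}(j-v)\Big\|^2\Big)\le\tfrac83x_vC_v.
\]
\qed
\end{proof}

\begin{lemma}\label{lem:process}
With probability at least $\beta/4$, RandomOpen does not abort and ends with $C\le\eta U$. At all times, every anchor $u$ has $d(u,S)\le3\ell_u$ or $y(B(u,\ell_u))\ge1$.
\end{lemma}

\begin{proof}
The statement about anchors holds initially. While $y(B(u,\ell_u))\ge1$, each $j$ in this ball has $\rho_j\le2\ell_u$. So any move that lowers the mass of the ball opens a center within $3\ell_u$ of $u$.

We now bound the failure probabilities. All processes below are stopped when RandomOpen ends.

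\emph{The number of centers.} The move at $i$ changes $K$ by $1-\min\{M_i,M\}$. Since $\sum_iy_iM_i=y(X)$, we may define
\[
V=\sum_{i:\,M_i\le1}y_i(1-M_i)=\sum_{i:\,M_i>1}y_i(M_i-1).
\]
We have $e^{\beta t}-1\le(1+\beta)\beta t$ for $t\in[0,1]$. So the moves with $M_i\le1$ raise $e^{\beta K}$ at relative rate at most $(1+\beta)\beta V$.

A move with $M_i>1$ lowers $K$ by $t=\min\{M_i,M\}-1$. Here
\[
t/\phi_i\ge(1-1/M)(M_i-1)\qquad\text{and}\qquad 1-e^{-\beta t}\ge(1-\beta M/2)\beta t.
\]
These moves therefore lower $e^{\beta K}$ at relative rate at least
\[
(1+\theta)(1-\theta/4)(1-\theta/16)\,\beta V\ge(1+\beta)\beta V.
\]
Thus $e^{\beta K}$ is a nonnegative supermartingale. Initially $K\le k$, so the probability that $K$ ever becomes at least $k+1$ is at most $e^{-\beta}\le1-\beta/2$.

\emph{The potentials.} Initially $\Phi\le\gamma U$ and $\Psi_0\le\mu(m+\eta\bar m)\le(1+\eta)U$. So $\Phi,\Psi\le6U$ while the procedure runs. For either potential, let $Y$ be the sum of the values $\phi_i(P_i-N_i)$ over the moves made so far. The total increase of the potential is at most $Y$.

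By Lemma~\ref{lem:move}, the drift of $Y$ per unit time is
\[
\sum_i\omega_iy_i(P_i-N_i)\le\theta\sum_iy_iP_i\le12\theta U.
\]
The accumulated drift is thus at most $12\theta\tau U=\eta U/2$. Subtracting it from $Y$ leaves a martingale whose variance grows at rate at most
\[
\sum_i\omega_iy_i\phi_i(P_i-N_i)^2\le2J\sum_iy_i(P_i+N_i)\le48JU.
\]
By Doob's maximal inequality and \eqref{eq:delta}, $Y$ ever exceeds $\eta U$ with probability at most $192J\tau/(\eta^2U)\le\beta/16$.

\emph{The fractional cost.} Each $x_{vj}$ decreases at expected relative rate
\[
\sum_i\omega_iy_i\big(a_{vi}+(1-a_{vi})q_{ij}\big)\ge\sum_iy_iq_{ij}=1.
\]
So $e^tC$, with $t$ the elapsed time, is a supermartingale. The probability of reaching time $\tau$ with $C>\eta U$ is at most $e^{-\tau}/\eta\le\beta/8$. If the procedure stops because $y(X)<1$, the load constraints give $C\le\Lambda/\eta\le\eta U$.

The total failure probability is at most $(1-\beta/2)+2\cdot\beta/16+\beta/8=1-\beta/4$.\qed
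\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ratio}.}
Consider a run of Algorithm 2 in which the events of Lemmas~\ref{lem:anchors} and~\ref{lem:process} occur.

\emph{Centers.} After Step 1 we have $|S|+y(X)\le K<k+1$. The balls of $\mathcal F$ are disjoint and have mass at least $1$. Hence $|\mathcal F|\le k-|S|$, since both sides are integers. So Step 3 can be carried out, and it removes less than one unit of mass. It preserves the load constraints, does not increase $C$ or $G$, and increases $\Psi$ by at most $\Lambda\le\eta U$. Lemma~\ref{lem:round} now applies and gives $|S'|\le k$.

\emph{Fairness.} Every anchor $u$ is within $7\ell_u$ of $S'$. Indeed, either $d(u,S)\le3\ell_u$, or $B(u,\ell_u)$ meets a ball of $\mathcal F$ of radius at most $\ell_u$ and Lemma~\ref{lem:round}(iii) applies. Hence $d(v,S')\le h_v$ for all $v$.

If $w_v<\mu$, then $h_v$ is finite, so $h_v\le9r(v)$ and $h_v^p=\eta w_v$. Together with Lemma~\ref{lem:round}(i), this shows that every point in the final support of $\sigma'$ has a center within $9r(v)$.

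\emph{Cost.} The load constraints give $E\le9^p\Lambda/\eta\le9^p\eta U$. By Lemma~\ref{lem:round}, the output of BundleRound satisfies
\begin{gather*}
\sum_v\sigma'_vd(v,S')^p\le9^pC+G+2E\le(\gamma+O(\eta))U,\\
\sum_vw_v(1-\sigma'_v)\le\Psi_0+2\eta U\le\mu(m+3\eta\bar m)\le2U.
\end{gather*}
Raising $\sigma'_v$ to $1$ at the points with $w_v<\mu$ adds cost at most $\eta\sum_vw_v(1-\sigma'_v)\le2\eta U$.

\emph{Outliers.} All other points have weight $\mu$. So after Step 4,
\[
\sum_v(1-\sigma'_v)\le m+3\eta\bar m.
\]
Let $\kappa=(m+3\eta\bar m-\lfloor(1+\varepsilon)m\rfloor)_+$, and take $\eta$ to be a small multiple of $\varepsilon^2$. If $m\ge2/\varepsilon$, then $\lfloor(1+\varepsilon)m\rfloor\ge m+\varepsilon m/2$ and $\kappa=0$. Otherwise $\kappa\le3\eta\bar m\le6\eta/\varepsilon$. By Lemma~\ref{lem:select}, Step 5 succeeds and has cost at most
\[
\frac{\gamma+O(\eta)}{1-6\eta/\varepsilon}\,U\le(\gamma+\varepsilon)\OPT.
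\]

With the right guesses, one run succeeds with probability at least $\frac\beta8(2n)^{-2/\delta}$. The constants $\beta$ and $\delta$ depend only on $\varepsilon$. So polynomially many independent runs give success probability at least $1-2^{-n}$.\qed

\subsection{Comment on the Fair Radius}

The proofs use no relation between $r(v)$ and the density of the data. Suppose the benchmark is the best $\alpha$-fair solution, for example because no $1$-fair solution exists. Running the algorithms with radii $\alpha r(v)$ gives the same cost ratios against that benchmark, with stretch $(9+\varepsilon)\alpha$ and $9\alpha$ respectively.

\section{Conclusion and Future Work}

Individually fair $k$-median and $k$-means admit constant cost and radius factors with no extra centers and no extra outliers. Allowing $\varepsilon m$ extra outliers lowers the cost ratios to $2+\varepsilon$ and $5+\varepsilon$. For constant $m$ this allowance disappears by taking $\varepsilon<1/m$. We have not proved these smaller ratios with exactly $m$ outliers in general. A second open question is how far the stretch $9$ can be lowered towards the value $3$ that is achievable without outliers \cite{VY}.

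\end{document}
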